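# Optimal Regret Exponents for Contextual Bandits with Rewards Generated by a Unit-Root Linear Dynamical System

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit can be driven by an unknown linear Gaussian dynamical system with eigenvalues on the unit circle. The gap between two actions may then grow, so exploration becomes more expensive over time. This paper determines the optimal exponent of expected regret, against the best action of each round, for two actions and every system dominated by one chain of $r\ge2$ integrators. The exponent is an explicit function of the persistence exponent of integrated Brownian motion. For the double integrator, a learner that knows the system has bounded regret. A learner that knows the horizon $n$ but not the system has minimax regret $n^{5/34+o(1)}$. Without the horizon the optimal exponent is $5/4$, so no anytime policy guarantees even linear expected regret. A policy attaining $5/4$ nevertheless makes only finitely many mistakes almost surely.

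## I. Introduction

In a stochastic multi-armed bandit, a learner repeatedly chooses an action and sees only that action's reward. It must occasionally try actions that look inferior, and for stationary rewards this costs logarithmic regret [1]. Knowing the horizon usually matters little, because doubling tricks remove the need for it [2].

In the contextual variant, side observations help to predict the rewards. With independent contexts and a margin condition, the regret of a round is quadratic in the estimation error [3]. If the contexts are diverse enough, greedy play explores by itself [4], [5]. For contexts emitted by a hidden Markov chain, Li and Stoltz [6] obtain regret $\tilde O(n^{7/8})$ against a belief-based benchmark.

The variant studied here is due to Gornet, Hosseinzadeh and Sinopoli [7], [8]. Contexts and rewards are outputs of an unknown Linear Gaussian Dynamical System (LGDS), which may be marginally stable. Their algorithm ARES [8] regresses rewards on a window of contexts. They give superlinear high-probability regret bounds and compare them with a linear lower bound, versions of which also appear in [9]. That lower bound uses the stationary covariance of the state, so it does not cover the unit roots that the model allows. For prediction with full feedback, unit roots are benign: polylogarithmic regret against the Kalman filter is attainable with high probability [10], [11].

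This paper asks what unit roots do to the bandit problem. They help an informed learner, since near ties become rare. They hurt an uninformed one, since an action can stay inferior for a very long time while the price of testing it rises. The probability of such a stretch is governed by a *persistence exponent*, which is $1/4$ for integrated Brownian motion [12]–[14].

We prove upper and lower bounds with matching exponents, both with and without a known horizon. To our knowledge, these are the first matching regret exponents for the unit-root regime of [8], and the first link between optimal bandit regret and persistence exponents.

Section II formulates the problem. Sections III and IV construct and analyze a reward predictor. Section V gives the strategies and the lower bounds. Section VI works through the double integrator, and Section VII concludes. Proofs are in the appendices.

**Notation:** We write $\|x\|_V=\sqrt{x^\top Vx}$. Intervals of rounds contain integers only. Positive constants $c,C$ and all $o(1)$ terms may depend on the dynamics and on the bounds in Assumption 3. For large $n$, set
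$$L=\log n,\qquad s=\lceil L^2\rceil,\qquad N=\lceil L^4\rceil,\qquad \ell=\lceil\exp\sqrt L\,\rceil .$$
Thus $\ell=n^{o(1)}$, and $\ell$ eventually exceeds every power of $L$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$.

## II. Problem Statement

We use the model of [8] with two actions and centered process noise:
$$z_{t+1}=\Gamma z_t+\xi_t,\qquad \theta_t=C_\theta z_t+\phi_t,\qquad X_t=\langle c_{a_t},z_t\rangle+\eta_t .\tag{1}$$
Here $z_t\in\mathbb R^d$ and $\theta_t\in\mathbb R^m$. The variables $z_0,\xi_t,\phi_t,\eta_t$ are independent centered Gaussians with covariances $\Sigma_0\succeq0$, $Q\succeq0$, $R\succ0$ and $\sigma^2>0$. In round $t\ge1$ the learner chooses $a_t\in\{1,2\}$, possibly at random, and then observes $(\theta_t,X_t)$. We call $(\Gamma,C_\theta,Q,R,\Sigma_0,\sigma)$ the *dynamics*.

**Assumption 1.** The eigenvalues of $\Gamma$ lie in the closed unit disc, $(\Gamma,C_\theta)$ is observable, and $(\Gamma,Q^{1/2})$ is controllable.

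**Assumption 2.** $\Gamma$ has a Jordan block of size $r\ge2$ at the eigenvalue $1$. Every other Jordan block on the unit circle is smaller.

Stable modes, shorter integrator chains and undamped oscillations are all allowed. The matrix $\Gamma^t/t^{r-1}$ has a rank-one limit. Let $\mathbf e$ be a unit vector spanning its range, so that $\Gamma\mathbf e=\mathbf e$.

**Assumption 3.** For some $0<b<B_c$, the pair $(c_1,c_2)$ lies in
$$\mathscr C=\{(c_1,c_2):\ \|c_1\|,\|c_2\|\le B_c,\ \ |\langle c_1-c_2,\mathbf e\rangle|\ge b\}.$$

The *gap* is $\Delta_t=\langle c_1-c_2,z_t\rangle$, and the regret is
$$R_n=\sum_{t=1}^n\Big(\max_a\langle c_a,z_t\rangle-\langle c_{a_t},z_t\rangle\Big).\tag{2}$$
Its expectation equals the expected regret of [8]. The gap has order $t^H$, where $H=r-\tfrac12$.

For a Brownian motion $B$, let $Y(t)=\int_0^t\frac{(t-u)^{r-1}}{(r-1)!}\,dB(u)$. By [14, Theorem 1.4 and Corollary 3.5], there is $\kappa=\kappa_r$ such that
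$$\mathbb P(Y>0\text{ on }[1,x])=x^{-\kappa+o(1)}\quad(x\to\infty),\qquad 0<\kappa_r\le\kappa_2=\tfrac14 .\tag{3}$$
Define
$$\alpha=H+\min\Big\{1,\frac{H-\kappa}{2H-2}\Big\},\qquad \rho=\frac{\alpha\,(H-1-\kappa)}{\alpha+2H-1-\kappa}.\tag{4}$$

Any growth of regret in this model is a cost of learning, as the next statement shows.

**Proposition 1.** *A learner that knows the system and follows the sign of the Kalman prediction of $\Delta_t$ has $\sup_n\mathbb ER_n<\infty$.*

## III. Window Representation of the System

As in [8], [10], we predict from the window $\Theta_t=(\theta_{t-s}^\top,\dots,\theta_{t-1}^\top)^\top$, for $t>s$. For the analysis, start a Kalman filter at time $t-s$ from the true state, with zero error covariance. Its prediction of $z_t$ is linear in $(\Theta_t,z_{t-s})$, so
$$\langle c_a,z_t\rangle+\eta_t=G_a^\top\Theta_t+\beta_a^t+\varepsilon_a^t .\tag{5}$$
Here $\beta_a^t$ is the contribution of $z_{t-s}$, and $\varepsilon_a^t$ is the prediction error plus $\eta_t$.

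Under Assumption 1, the Riccati iterates converge to a solution whose closed-loop matrix is Schur stable [15, Ch. 4]. Products of the closed-loop matrices therefore decay exponentially, and
$$\|G_a\|\le C,\qquad|\beta_a^t|\le C\exp(-cs)\|z_{t-s}\|,\qquad\operatorname{Var}\varepsilon_a^t\le C .\tag{6}$$
By Gaussian orthogonality, $\varepsilon_a^t$ is a centered Gaussian independent of
$$\mathscr G_t=\sigma\big(z_u:u\le t-s;\ \ \theta_u:u<t;\ \ \eta_u:u<t-s\big).$$

Given a set $\mathscr T_a\subset(s,n]$ of rounds in which $a$ was played, define
$$V_a=I+\sum_{u\in\mathscr T_a}\Theta_u\Theta_u^\top,\qquad\hat G_a=V_a^{-1}\sum_{u\in\mathscr T_a}\Theta_uX_u .\tag{7}$$
The *greedy* action maximizes $\hat G_a^\top\Theta_t$, with ties going to action 1.

**Remark 1.** Recent rewards are correlated with $\varepsilon_a^t$, so using them to choose $a_t$ can bias (7). Call a deterministic policy *delayed* if $a_t$ uses no reward from round $t-s$ or later. By induction, $a_t$ is then $\mathscr G_t$-measurable. The staged updates of [6] address a similar dependence.

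## IV. Controlling Prediction Error

The analysis has three steps.

**• STEP 1:** Bound the model error.

**Lemma 1.** *W.o.p., $\|\hat G_a-G_a\|_{V_a}\le L^C$ for all sets $\mathscr T_a$ of at most $N$ rounds. For a delayed policy the bound also holds, simultaneously for all $t\le n$, when $\mathscr T_a$ consists of all plays of $a$ in $(s,t-s)$.*

**• STEP 2:** Identify when the greedy action can be wrong.

The value of a sample depends on when it is taken. A *comb of spacing* $h\ge2s$ is a set $\{t_0+h,\dots,t_0+Nh\}$ with $t_0\ge0$. A set of rounds has *level* at least $\mathcal I$ if it contains $q$ disjoint combs of a common spacing $h$ with $qh^{2H-2}\ge\mathcal I$.

A *run* of an action is a block of consecutive plays of it. A run of length $p\ge\ell/2$ contains $h=\lfloor p/(N+1)\rfloor$ disjoint combs of spacing $h$. Its level is therefore at least $(p/L^5)^{2H-1}$.

**Lemma 2.** *W.o.p., the following holds for all $t\le n$. If $\mathscr T_1,\mathscr T_2\subset(s,t)$ are as in Lemma 1 and both have level at least $\mathcal I\ge\sqrt\ell$, then the greedy action in round $t$ is optimal unless*
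$$|\Delta_t|\le L^C\big(1+t^{H-1}/\sqrt{\mathcal I}\big).\tag{8}$$

**• STEP 3:** Bound the probability that one action stays inferior.

Let $\mathscr F_t$ be generated by the policy's random seed and all states, contexts, actions and rewards through round $t$.

**Lemma 3.** *(a) Uniformly over $L^4\le t_1\le t_2\le n$ and $|\lambda|\le1/L$,*
$$\mathbb P(\Delta_t>\lambda t^H\text{ on }[t_1,t_2])=(t_1/t_2)^\kappa n^{o(1)} .$$
*(b) Let $D_t$ be the scaling matrix of Appendix A. Uniformly over $1\le t_1\le t_2\le n$, on the event $\|D_{t_1}^{-1}z_{t_1}\|\le2L$,*
$$\mathbb P(\Delta_t>0\text{ on }[t_1,t_2]\mid\mathscr F_{t_1})\le(t_1/t_2)^\kappa n^{o(1)} .$$

## V. Bandit Strategies

### A. Known horizon

Set $S=\lceil n^{\rho/\alpha}\rceil$ and $U=\lceil S^{(2H-1)/(2H-2)}\rceil$. From (4), $\rho/\alpha<1/3$ and
$$S^\alpha\asymp n^{H-1-\kappa}S^{\kappa-2H+1}\asymp n^\rho,\qquad S^\alpha\asymp\begin{cases}S^{H+1},&r=2,\\ U^H(S/U)^\kappa,&r\ge3.\end{cases}\tag{9}$$
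For $r=2$ the strategy explores only at the start. For $r\ge3$, a few late samples are a cheaper source of information, and it takes them only if greedy play has not supplied enough.

**Algorithm: Persistence-Informed Probing and Exploitation (PIPE)**

**Input:** $n$ and $r$. Set $T=S$ if $r=2$, and $T=\ell$ otherwise.

- **Step 1:** Play action 1 for $T$ rounds, then action 2 for $T$ rounds.
- **Step 2:** In each later round $t$ not reserved in Step 3, compute (7) from all plays in $(s,t-s)$ and play greedily.
- **Step 3 (only for $r\ge3$):** After round $U$, for each action $a$ with no run of length $S$ so far, reserve for $a$ the rounds $U+((a-1)N+i)\lfloor U/(2N)\rfloor$, $i=1,\dots,N$.

**Theorem 1.** *Under Assumptions 1–3, PIPE has $\mathbb ER_n\le n^{\rho+o(1)}$, uniformly over $\mathscr C$.*

### B. Can the exponent be improved?

**Theorem 2.** *Fix any system satisfying Assumptions 1–3. There are a vector $w$ and numbers $\epsilon_n\to0$ such that every policy has $\mathbb ER_n\ge n^{\rho-o(1)}$ for at least one of the pairs $(c_1,c_2)$ and $(c_1,c_2+\epsilon_nw)$. The policy may know $n$, the dynamics and both pairs, and the $o(1)$ term does not depend on it.*

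Applying Theorem 2 at an interior point of $\mathscr C$ gives the minimax rate.

**Corollary 1.** *For all dynamics satisfying Assumptions 1 and 2,*
$$\inf_{\text{policies}}\ \sup_{(c_1,c_2)\in\mathscr C}\mathbb ER_n=n^{\rho+o(1)} .$$

### C. What if the horizon is unknown?

An *anytime* policy is one that does not depend on the horizon. Restarting PIPE does not preserve its guarantee, because the state does not restart with it.

**Algorithm: Staged Anytime Greedy Estimation (SAGE)**

For $n=2,4,8,\dots$, compute $s,N,\ell$ from $n$ and play the stage $(n/2,n]$ as follows.

- **Step 1:** Give $\ell$ consecutive plays to each action that has no run of length $\ell$ so far.
- **Step 2:** For each action, compute (7) from one comb of spacing $\lfloor\ell/(N+1)\rfloor$ inside such a run.
- **Step 3:** Play greedily with these estimates until the stage ends.

In round 1, and in the finitely many stages where these steps are undefined, play action 1.

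**Theorem 3.** *Under Assumptions 1–3, SAGE has $\mathbb ER_n\le n^{H-\kappa+o(1)}$, uniformly over $\mathscr C$. Almost surely, it plays a suboptimal action only finitely often.*

**Theorem 4.** *Fix any system satisfying Assumptions 1–3 and any anytime policy, which may know the dynamics. If*
$$\limsup_{n\to\infty}\frac{\log\mathbb ER_n}{\log n}<H-\kappa$$
*for $(c_1,c_2)$, then this upper limit is at least $H+1-\kappa$ for $(c_1,2c_1-c_2)$.*

Both pairs lie in $\mathscr C$ when $c_1=0$. Hence the best worst-case exponent of an anytime policy, in the sense of this upper limit, is exactly $H-\kappa\ge5/4$.

**Remark 2.** ARES with fixed inputs is an anytime policy. On this class, its worst-case expected regret is therefore superlinear along a sequence of horizons. No horizon-independent choice of window or exploration bonus can prevent this.

## VI. Example: The Double Integrator

Take $\Gamma=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, $C_\theta=(1\ \ 0)$ and $Q=I$. The state consists of a position and a velocity, and the context is a noisy position. Here $H=3/2$, $\kappa=1/4$ and $\alpha=5/2$.

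| The learner knows | Optimal expected regret |
|---|---|
| The system | $O(1)$ |
| The horizon, but not the system | $n^{5/34+o(1)}$ |
| Neither | Upper-limit exponent $5/4$ |

The exponent $5/34$ has the following informal reading. Playing each action $S$ times costs $S^{5/2}$ and determines its velocity coefficient to within $1/S$. With probability about $(S/n)^{1/4}$, the gap then keeps its sign until a time of order $n$, when it crosses zero at speed $n^{1/2}$. With probability about $1/S$, some round falls close enough to the crossing to be misjudged, at a cost of $n^{1/2}/S$. The total
$$S^{5/2}+(S/n)^{1/4}n^{1/2}S^{-2}$$
is smallest at $S\asymp n^{1/17}$.

For long chains, even a known horizon does not give sublinear regret. Since $\alpha\ge r$ and $0<\kappa\le1/4$, we have $\rho\ge r(r-7/4)/(3r-2)$, which exceeds $1$ for $r\ge5$.

## VII. Conclusion

For two actions and one dominant integrator chain, the optimal regret exponents depend only on the length of the chain and its persistence exponent. Knowing the horizon changes the exponent, and expected regret can be superlinear while pathwise regret stays bounded. The bounds are asymptotic and leave $n^{o(1)}$ factors undetermined. More actions, nonzero drift and several dominant blocks remain open.

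## Appendix A. Gaussian Estimates and Proposition 1

Work in real Jordan coordinates, with $\mathbf e$ as the first basis vector. Write $g=c_1-c_2$, and choose the sign of the basis so that $\gamma=\langle g,\mathbf e\rangle>0$. Let $x_t=z_t^{(0)},z_t^{(1)},\dots,z_t^{(r-1)}$ be the coordinates of the dominant block. Let $y_t$ collect all coordinates of $z_t$ except $x_t$.

Let $D_t$ be diagonal, with entries $t^{p-1/2},\dots,t^{3/2},t^{1/2}$ on each unit-circle block of size $p$, and entries $1$ on the stable blocks. Entries are repeated for complex pairs. With $W_t=\sum_{i<t}\Gamma^iQ(\Gamma^i)^\top$,
$$cD_t^2\preceq W_t\preceq\operatorname{Cov}z_t\preceq CD_t^2,\qquad\|D_t^{-1}\Gamma^{t-u}D_u\|\le C\sqrt{u/t}\quad(1\le u\le t),\tag{A.1}$$
where the first inequality requires $t\ge d$.

The upper bounds follow from the binomial formula for powers of a Jordan block. For the lower bound, controllability gives $W_d\succeq cI$, so
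$$dW_t\succeq\sum_{i\le t-d}\Gamma^iW_d(\Gamma^i)^\top\succeq c\sum_{i\le t-d}\Gamma^i(\Gamma^i)^\top .$$
The last sum is block diagonal and at least $I$. Over $\mathbb C$, a diagonal unitary change of basis reduces each unit-circle block of this sum to the case of eigenvalue $1$. After scaling by $D_t^{-1}$, that block converges to the Gram matrix of the functions $u^j/j!$, $j<p$, in $L^2[0,1]$. This limit is positive definite, which proves (A.1).

Let $\Omega_n$ be the event that $\|D_t^{-1}z_t\|$, $\|\xi_t\|$ and $\|\phi_t\|$ are at most $L$ for $1\le t\le n$. It holds w.o.p. Since $(\Gamma-I)\mathbf e=0$, on $\Omega_n$ we have
$$|\Delta_t|\le CLt^H,\qquad\|y_t\|\le Lt^{H-1},\qquad|\Delta_{t+1}-\Delta_t|\le CLt^{H-1}.\tag{A.2}$$

For $t\ge2d$ and $u\le t/2$, the conditional variance of $\Delta_t$ given $\mathscr F_u$ is $g^\top W_{t-u}g\ge ct^{2H}$. Thus, for $\mathscr F_u$-measurable $\zeta\ge0$,
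$$\mathbb P(|\Delta_t|\le\zeta\mid\mathscr F_u)\le C\zeta t^{-H}.\tag{A.3}$$
By the Cauchy–Schwarz inequality, the failure of a w.o.p. event contributes $o(1)$ to $\mathbb ER_n$. We omit such terms below.

*Proof of Proposition 1.* Let $\hat\Delta_t$ be the Kalman prediction from the contexts. It is orthogonal to its error, whose variance is bounded. For $t\ge d$, the expected regret of round $t$ is
$$\frac{\mathbb E|\Delta_t|-\mathbb E|\hat\Delta_t|}2=\frac{\operatorname{sd}\Delta_t-\operatorname{sd}\hat\Delta_t}{\sqrt{2\pi}}\le\frac{\operatorname{Var}(\Delta_t-\hat\Delta_t)}{\operatorname{sd}\Delta_t}\le Ct^{-H}.$$
This is summable because $H\ge3/2$. ∎

## Appendix B. Proofs for STEPS 1–3

### B.1. Proof of Lemma 1

By (5) and (7),
$$\|\hat G_a-G_a\|_{V_a}\le\|G_a\|+\Big\|\sum_{u\in\mathscr T_a}\Theta_u\beta_a^u\Big\|_{V_a^{-1}}+\Big\|\sum_{u\in\mathscr T_a}\Theta_u\varepsilon_a^u\Big\|_{V_a^{-1}} .$$
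For any numbers $k_u$, we have $\|\sum\Theta_uk_u\|_{V_a^{-1}}\le(\sum k_u^2)^{1/2}$. By (6), the middle term is therefore at most $1$ on $\Omega_n$. W.o.p. all $|\varepsilon_a^u|\le L$, so the last term is at most $L\sqrt N$ when $|\mathscr T_a|\le N$.

For a delayed policy, split the last sum into residue classes modulo $s+1$. The regressor $\mathbf 1\{a_u=a\}\Theta_u$ is $\mathscr G_u$-measurable. The noise $\varepsilon_a^u$ is independent of $\mathscr G_u$ and is $\mathscr G_{u+s+1}$-measurable. The self-normalized inequality [16, Theorem 1] thus applies within each class. With probability at least $1-\exp(-L^2)$, every partial sum $M$ and its regularized Gram matrix $V$ satisfy
$$\|M\|_{V^{-1}}^2\le C(\log\det V+L^2).$$
On $\Omega_n$ we have $\|\Theta_u\|\le n^r$, so $\log\det V\le CL^3$. Since $V\preceq V_a$, summing over the classes completes the proof. ∎

### B.2. Proof of Lemma 2

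Write $\Theta_t=Oz_{t-s}+\omega_t$, where $O$ is the $s$-step observability matrix and $\omega_t$ depends only on the noise in the window. Then $\operatorname{Cov}\omega_t\succeq cI$ because $R\succ0$, and $\|\omega_t\|\le L^C$ on $\Omega_n$. Put $M_h=OD_h^2O^\top+I$.

We first use a small-ball argument, in the spirit of [17], to show that w.o.p. every comb in $[1,n]$ of any spacing $h$ satisfies
$$\sum_{u\in\text{comb}}\Theta_u\Theta_u^\top\succeq cM_h .\tag{B.1}$$
Given $\mathscr F_{u-h}$, the vector $\Theta_u$ is Gaussian with covariance $OW_{h-s}O^\top+\operatorname{Cov}\omega_u\succeq cM_h$. So there is $c'>0$ such that, for a fixed unit vector $k$, the probability that $|k^\top M_h^{-1/2}\Theta_u|\le c'$ throughout the comb is at most $2^{-N}$.

A net of mesh $c'/(2n^r)$ on the unit sphere of $\mathbb R^{ms}$ has $\exp(O(L^3))$ points, and there are at most $n^2$ combs. A union bound, together with $\|M_h^{-1/2}\Theta_u\|\le n^r$, proves (B.1).

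Now suppose $\mathscr T_a$ contains $q$ disjoint combs of spacing $h$, so that $h\le t$. Since $O^\top M_h^{-1}O\preceq D_h^{-2}$,
$$\|\Theta_t\|_{V_a^{-1}}\le Cq^{-1/2}\big(\|D_h^{-1}z_{t-s}\|+L^C\big).$$
The coordinates $y_{t-s}$ contribute at most $L(t/h)^{H-1}$ to the norm on the right. The coordinate $x_{t-s}$ contributes $h^{-H}|x_{t-s}|$. Since $\gamma x_{t-s}=\Delta_{t-s}+O(\|y_{t-s}\|)$, (A.2) gives $|x_{t-s}|\le C|\Delta_t|+L^Ct^{H-1}$. With Lemma 1 and (5), it follows that w.o.p.
$$|\hat G_a^\top\Theta_t-\langle c_a,z_t\rangle|\le L^C\Big(1+\frac{|\Delta_t|+t^{H-1}}{\sqrt{\mathcal I}}\Big).$$
A greedy mistake requires $|\Delta_t|$ to be at most the sum of the two actions' errors. As $\mathcal I\ge\sqrt\ell$, the term in $|\Delta_t|$ can be absorbed on the left, which gives (8). ∎

### B.3. Proof of Lemma 3

Controllability implies $\sigma_0^2=\operatorname{Var}\xi_t^{(r-1)}>0$. Choose $B$ with $\sigma_0(B(t+1)-B(t))=\xi_t^{(r-1)}$. We have
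$$z_t^{(i)}=\sum_{k=i}^{r-1}\Big[\binom t{k-i}z_0^{(k)}+\sum_{u<t}\binom{t-1-u}{k-i}\xi_u^{(k)}\Big].$$
Comparing kernels shows that $z_t^{(i)}-\sigma_0Y^{(i)}(t)$ has standard deviation $O(t^{H-i-1/2})$, where $Y^{(i)}$ is the $i$th derivative. Hence, w.o.p.,
$$|z_t^{(i)}-\sigma_0Y^{(i)}(t)|\le Lt^{H-i-1/2}\qquad(1\le t\le n,\ 0\le i<r).\tag{B.2}$$
Also, w.o.p., $|Y'|\le CLt^{H-1}$ on $[0,t+1]$ for every such $t$. So $|\Delta_t-\gamma\sigma_0Y(t')|\le Ct^H/L$ whenever $L^4\le t\le n$ and $|t'-t|\le1$.

For part (a), it now suffices to prove that for each fixed $K>0$, over real $t$,
$$\mathbb P\big(Y(t)>\pm Kt^H/L\text{ on }[t_1,t_2]\big)=(t_1/t_2)^\kappa n^{o(1)}.\tag{B.3}$$
We use the drift argument of [14, Proposition 3.1]. If a shift $f$ has Cameron–Martin norm $O(L^{-1/2})$, then Hölder's inequality with exponent $L$ gives, for every measurable $E$,
$$\mathbb P(Y+f\in E)\le C\,\mathbb P(Y\in E)^{1-1/L}.\tag{B.4}$$
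Adding the drift $r!KL^{-1}\max(u,1)^{-1/2}du$ to $dB(u)$ on $[0,n]$ is such a shift, and it gives $f(t)\ge Kt^H/L$ for $t\ge1$.

By (3) and self-similarity, $p_0=\mathbb P(Y>0\text{ on }[t_1,t_2])=(t_1/t_2)^\kappa n^{o(1)}\ge1/n$. Let $p_+\le p_0\le p_-$ be the two probabilities in (B.3). Then (B.4) gives $p_-\le Cp_0^{1-1/L}$ and $p_0\le Cp_+^{1-1/L}$. Thus $p_\pm\asymp p_0$, which proves (a).

For part (b), put $t'=Nt_1$. The claim is trivial if $t'>t_2$. Otherwise, given $\mathscr F_{t_1}$, the state $z_{t'}$ is Gaussian with covariance $W=W_{t'-t_1}$. By (A.1), its mean has $W^{-1}$-norm $O(1/L)$, so it can be removed as in (B.4). Again by (A.1), the density of $\mathscr N(0,W)$ is at most $C$ times the unconditional density of $z_{t'}$. By the Markov property, the conditional probability in (b) is at most $C\,\mathbb P(\Delta_t>0\text{ on }[t',t_2])^{1-1/L}$, and (a) applies. ∎

## Appendix C. Proofs of Theorems 1 and 3

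### C.1. Proof of Theorem 1

PIPE is delayed. In every greedy round, its data contain a run of length at least $\ell/2$ for each action, so Lemma 2 applies.

*Runs produced by greedy play.* We claim that for $p\ge S$ and $t\le n$,
$$\mathbb P(\text{some action has no run of length }p\text{ in }[1,t])\le(p/t)^\kappa n^{o(1)}.\tag{C.1}$$
We may assume $L^8p\le t/4$, since otherwise the claim is trivial. Suppose $\Delta_u\ge u^H/L$ for some $u\in[L^8p,t/2]$. By (A.2), the gap stays above $u^H/(2L)$ on $[u,u+u/L^3]$. This exceeds the threshold (8), so w.o.p. action 1 is played there, except in at most $2N$ reserved rounds. That leaves a run of length at least $u/L^8\ge p$.

Thus, if action 1 has no such run, then w.o.p. $-\Delta_u>-u^H/L$ throughout $[L^8p,t/2]$. The processes $\Delta$ and $-\Delta$ have the same law, so Lemma 3(a) bounds this probability. Action 2 is symmetric, and (C.1) follows.

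*Forced rounds.* Step 1 costs at most $CT^{H+1}\le CS^\alpha$. By (C.1), (A.2) and (9), Step 3 costs at most $U^H(S/U)^\kappa n^{o(1)}=S^\alpha n^{o(1)}$.

*Greedy rounds.* Let $\mathcal I_t$ be the smaller of the two actions' levels in $[1,t/2]$, raised to $\sqrt\ell$ if necessary. It is $\mathscr F_{\lfloor t/2\rfloor}$-measurable, and the data used in round $t$ have at least this level. By (8) and (A.3), the expected regret from greedy play in round $t$ is at most
$$L^C\big(t^{-H}+t^{H-2}\,\mathbb E[1/\mathcal I_t]\big).\tag{C.2}$$
Let $t_*=4S$ if $r=2$, and $t_*=4U$ otherwise. Rounds before $t_*$ contribute at most $L^Ct_*^{H-1}\le S^\alpha n^{o(1)}$.

For $t\ge t_*$, each action has, within $[1,t/2]$, either a run of length $S$ or a comb of spacing $\lfloor U/(2N)\rfloor$. So $\mathcal I_t\ge S^{2H-1}L^{-C}$ always. If both actions have runs of length $2^jS$ there, then $\mathcal I_t\ge(2^jS)^{2H-1}L^{-C}$. By (C.1), and since $2H-1>\kappa$,
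$$\mathbb E[1/\mathcal I_t]\le n^{o(1)}\sum_{j\ge0}(2^jS)^{1-2H}(2^{j+1}S/t)^\kappa\le n^{o(1)}S^{\kappa-2H+1}t^{-\kappa}.$$
Since $H-1-\kappa>0$, summing (C.2) over these rounds gives at most $n^{H-1-\kappa+o(1)}S^{\kappa-2H+1}$. By (9), the total is at most $n^{\rho+o(1)}$. ∎

### C.2. Proof of Theorem 3

Consider the stage $(n/2,n]$. Both combs have level at least $\sqrt\ell$. By (8) and (A.3), its greedy rounds have expected regret at most $n^{H-1+o(1)}$. The probability that any of them is a mistake is at most $L^C(n^{1-H}+\ell^{-1/4})$.

Fix $\delta\in(0,1)$. W.o.p., Lemma 2 holds in all stages meeting $[n^\delta,n]$. If $\Delta_u\ge u^H/L$ for some $u\in[n^\delta,n/4]$, then, as above, action 1 is played in every greedy round of $[u,u+u/L^3]$. This interval meets at most two stages, so it has at most $4\ell$ forced rounds. It therefore contains a run of length $\ell$. Action 2 is symmetric.

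By Lemma 3(a), the stage has forced rounds with probability at most $n^{-(1-\delta)\kappa+o(1)}$. On $\Omega_n$ they cost at most $C\ell Ln^H$. Summing over stages and letting $\delta\downarrow0$ gives the bound on $\mathbb ER_n$.

Both probabilities above are summable along $n=2^j$. The Borel–Cantelli lemma gives the almost sure statement. ∎

## Appendix D. Proof of Theorem 2

The alternative system moves each zero crossing of the gap by a small fraction of a round. We construct an event on which this matters only after a long stretch in which action 2 is inferior.

### D.1. The alternative and the event

Let $\Gamma^-$ be the inverse of $\Gamma$ on the unit-circle blocks and zero on the stable blocks. Set
$$w=(\Gamma^--I)^\top g,\qquad v_t=\langle w,z_t\rangle,\qquad\epsilon=\epsilon_n=\big(S^{2H-1}L^3\big)^{-1/2}.$$
Since $\langle w,\mathbf e\rangle=0$, we have $|v_t|\le Ct^{H-1}\|D_t^{-1}z_t\|$. On $\Omega_n$, for $t\ge2$, we have $\Gamma^-z_t=z_{t-1}+O(L)$, and hence
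$$v_t=\Delta_{t-1}-\Delta_t+O(L).\tag{D.1}$$
Let $\mathbb P'$ be the law under $(c_1,c_2+\epsilon w)$, whose gap is $\Delta_t-\epsilon v_t$. States and contexts have the same law under $\mathbb P$ and $\mathbb P'$.

Fix $0<\delta<1/(4H)$, and put $n_1=\lfloor n^{1-\delta}\rfloor$ and $n_0=\lfloor n_1/2\rfloor$. With $\Sigma=\operatorname{Cov}z_{n_1}$, define
$$\nu=(\mathbf e^\top\Sigma^{-1}\mathbf e)^{-1/2}\asymp n_1^H,\qquad Z=\nu\,\mathbf e^\top\Sigma^{-1}z_{n_1},\qquad\psi_t=\mathbb E[Zz_t].$$
Then $Z$ is standard normal and independent of the path $z-Z\psi$. Also, $\|D_t^{-1}\psi_t\|\le C$ for all $t\ge1$, and $\psi_t=\nu\mathbf e$ for $t\ge n_1$.

Choose $u_0=c/L$ small enough that $u_0|\langle g,\psi_t\rangle|\le t^H/(2L)$ for all $t\ge1$. Put
$$A=u_0\gamma\nu\asymp n_1^H/L,\qquad\chi=A/(16n)=n^{H-1-\delta H+o(1)}.$$
Let $\mathcal E$ be the set of state paths with these three properties:

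1. $\|D_t^{-1}z_t\|\le2L$ on $[1,n]$.
2. $\Delta_t>t^H/(2L)$ on $[S,n_1]$.
3. For some $\tau\in(n_1,n]$, we have $\Delta_t\ge\epsilon\chi$ on $(n_1,\tau]$, $\Delta_\tau\le2\epsilon\chi$ and $v_\tau\ge3\chi$.

Take $\tau$ to be the first such round. In that round the gap is at least $\epsilon\chi$ in the original system and at most $-\epsilon\chi$ in the alternative.

### D.2. Probability of the event

We prove that
$$\mathbb P(\mathcal E)\ge\epsilon\,(S/n)^\kappa n^{-\delta H-o(1)}.\tag{D.2}$$
Let $\mathcal B$ be the event that $\Omega_n$ holds, $|Z|\le L$, $\Delta_t>t^H/L$ on $[S,n_1]$, and $\Delta_t\le0$ somewhere in $(n_1,n]$. By Lemma 3(a) and $\kappa>0$, for large $n$,
$$\mathbb P(\mathcal B)\ge(S/n_1)^\kappa n^{-o(1)}-(S/n)^\kappa n^{o(1)}\ge(S/n)^\kappa .$$

On $\mathcal B$, the running minimum of $\Delta_t$ over $[n_1,n]$ starts above $A$ and ends at or below zero. By (A.2), it drops by at most $K=CLn^{H-1}=o(A)$ per round. The record lows with values in $[A/4,A]$ therefore account for a total drop of at least $A/2$. Drops smaller than $4\chi$ account for at most $4\chi n=A/4$.

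Hence at least $A/(4K)$ of these records have a drop of at least $4\chi$. Their values are at least $4\chi$ apart. At each such record $t$, (D.1) gives $v_t\ge3\chi$.

Now shift the path to $z-u\psi$, with $0\le u\le u_0$. The shifted path has properties 1 and 2. After time $n_1$, its gap is lowered by the constant $uA/u_0$, and $v_t$ is unchanged. It thus has property 3 whenever $\Delta_t-uA/u_0\in[\epsilon\chi,2\epsilon\chi]$ at one of the selected records. These conditions define disjoint subintervals of $[0,u_0]$, each of length $\epsilon\chi u_0/A$. By Fubini's theorem,
$$\frac{\epsilon\chi}{4K}\,\mathbb P(\mathcal B)\le\frac1{u_0}\int_0^{u_0}\mathbb P(z-u\psi\in\mathcal E,\ |Z|\le L)\,du\le C\,\mathbb P(\mathcal E).$$
The last inequality holds because the shift only replaces $Z$ by $Z-u$. For $|Z|\le L$ and $u\le c/L$, this changes the normal density by a bounded factor. This proves (D.2).

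We also need a conditional bound. By (A.3) and a union bound over $\tau$, property 3 has probability at most $Cn\epsilon\chi n_1^{-H}\le C\epsilon$ given $\mathscr F_{n_0}$. Combine this with Lemma 3(b) on $[t,n_0]$ and with (D.2). For $S\le t\le n_0$ and large $n$,
$$\frac{\mathbb P(\mathcal E\mid\mathscr F_t)}{\mathbb P(\mathcal E)}\le n^{2\delta H}(t/S)^\kappa\,\mathbf 1\{\Delta_t>t^H/(2L)\}.\tag{D.3}$$

### D.3. The cost to any policy

Let $\mu_t=\epsilon v_t\mathbf 1\{a_t=2\}$ and $J=\sum_{t\le n_0}\mu_t^2/\sigma^2$. Under $\mathbb P(\cdot\mid\mathcal E)$, at least one of the following three events has probability at least $1/3$.

*Case 1: $J>1$.* On $\mathcal E$, the rounds before $S$ contribute $O(1/L)$ to $J$. Also, $\epsilon^2v_t^2/\sigma^2\le t^{2H-2}/S^{2H-1}$ for large $n$. Put $f(t)=\min\{1,t^{2H-2}/S^{2H-1}\}$. Then $J>1$ implies $\sum_{t=S}^{n_0}f(t)\mathbf 1\{a_t=2\}\ge1/2$. By (D.3),
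$$\frac16\le\sum_{t=S}^{n_0}f(t)\,\mathbb P(a_t=2\mid\mathcal E)\le2Ln^{2\delta H}\max_{t\ge S}\big[f(t)t^{\kappa-H}S^{-\kappa}\big]\,\mathbb ER_n .$$
For $r=2$ the maximum is at $t=S$, because $H-2+\kappa<0$. For $r\ge3$ the maximum over real $t$ is at $S^{(2H-1)/(2H-2)}$. In both cases it equals $S^{-\alpha}$. Thus $\mathbb ER_n\ge n^{\rho-2\delta H-o(1)}$.

*Case 2: action 2 is played in $(n_0,\tau]$.* On $\mathcal E$, such a play costs at least $\epsilon\chi$. So $\mathbb ER_n\ge\epsilon\chi\,\mathbb P(\mathcal E)/3$.

*Case 3: the event $F$ that neither of these occurs.* Condition on all states, all contexts and the random seed, which fixes $\tau$. The likelihood ratio of the rewards before $\tau$ is
$$\Lambda=\frac{d\mathbb P}{d\mathbb P'}=\exp\sum_{t<\tau}\Big(-\frac{\mu_t\eta_t}{\sigma^2}+\frac{\mu_t^2}{2\sigma^2}\Big),$$
where $\eta_t$ denotes the reward residual in the original system. The variable $\Lambda\exp(-\sum_{t<\tau}\mu_t^2/\sigma^2)$ has mean one under $\mathbb P$. On $F$, the sum in this exponent equals $J\le1$, so $\mathbb E[\mathbf 1_F\Lambda\mid\mathcal E]\le3$. By the Cauchy–Schwarz inequality,
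$$\tfrac19\le\mathbb P(F\mid\mathcal E)^2\le\mathbb E[\mathbf 1_F\Lambda\mid\mathcal E]\ \mathbb E[\mathbf 1_F\Lambda^{-1}\mid\mathcal E]\le3\,\mathbb P'(F\mid\mathcal E).$$
On $F$ we have $a_\tau=1$, so $\mathbb E'R_n\ge\epsilon\chi\,\mathbb P(\mathcal E)/27$.

In Cases 2 and 3, (D.2) and (9) give
$$\epsilon\chi\,\mathbb P(\mathcal E)\ge S^{\kappa-2H+1}n^{H-1-\kappa-2\delta H-o(1)}=n^{\rho-2\delta H-o(1)}.$$
Neither $w$ nor $\epsilon$ depends on $\delta$, so letting $\delta\downarrow0$ completes the proof. ∎

## Appendix E. Proof of Theorem 4

Call $z_t$ *favorable* if its dominant coordinates are nonnegative, $x_t\ge t^H$ and $\|D_t^{-1}z_t\|\le\log t$. By (A.1), this has probability at least some $p_*>0$ for all large $t$.

**Lemma 4.** *Fix $\beta\in(0,1)$ and let $n=\lceil t^{1+\beta}\rceil$. Uniformly over favorable $z_t$, the following event has probability at least $t^{-\beta\kappa-o(1)}$ given $\mathscr F_t$: the state $z_n$ is favorable, and $\Delta_u\ge u^H/L^2$ on $(t,n]$.*

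*Proof.* Write $z_{t+j}=\Gamma^jz_t+\tilde z_j$, where $\tilde z$ is an independent copy of the state process started at zero. The dominant coordinates of $\Gamma^jz_t$ are nonnegative, and the first is at least $t^H$. Couple $\tilde z$ with $Y$ as in (B.2), and consider three events:

1. $\sigma_0Y(j)>-t^H/2$ on $[0,t]$.
2. $\sigma_0Y(j)>j^H/L$ on $[t,n-t]$.
3. $\sigma_0Y^{(i)}(n-t)>2n^{H-i}$ for $0\le i<r$.

By scaling, the first and third have probability at least $c$. By (B.3), the second has probability $t^{-\beta\kappa+o(1)}$. All the variables involved are integrals of nonnegative kernels against $dB$, so their covariances are nonnegative. Slepian's inequality [18] therefore bounds the probability of the intersection from below by the product of the three probabilities.

Intersect further with the w.o.p. events (B.2) and $\max_{1\le j\le n}\|D_j^{-1}\tilde z_j\|\le L/2$. Then $x_u\ge cu^H/L$ on $(t,n]$, while (A.1) gives $\|y_u\|\le CLu^{H-1}$. Hence $\Delta_u\ge u^H/L^2$.

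Event 3 and (B.2) give $z_n^{(i)}\ge n^{H-i}$ for all $i<r$. Finally, $\|D_n^{-1}z_n\|\le CL\sqrt{t/n}+L/2\le L$, so $z_n$ is favorable. ∎

Under the hypothesis of Theorem 4, every sufficiently small $\delta>0$ satisfies $\mathbb ER_n\le n^{H-\kappa-3\delta}$ for all large $n$. Fix such a $\delta$ and a large $t_0$. Put $\beta=\delta/(2H)$ and $t_{i+1}=\lceil t_i^{1+\beta}\rceil$.

Let $\mathbb P'$ be the law under $(c_1,2c_1-c_2)$, whose gap is $-\Delta_t$. Let $\Lambda_0>0$ be the density $d\mathbb P'/d\mathbb P$ on $\mathscr F_{t_0}$. Choose $\lambda_0>0$ so that
$$\mathcal B_0=\{z_{t_0}\text{ is favorable},\ \Lambda_0\ge\lambda_0\}$$
has probability at least $p_*/2\ge t_0^{-\kappa-\delta}$. Let $\mathcal B_{i+1}$ be the part of $\mathcal B_i$ on which the event of Lemma 4 occurs with $t=t_i$ and only action 1 is played in $(t_i,t_{i+1}]$.

We show by induction that $\mathbb P(\mathcal B_i)\ge t_i^{-\kappa-\delta}$. Write $t=t_i$ and $n=t_{i+1}$. The probability of playing action 2 in some round $u\in(t,n]$ with $\Delta_u\ge u^H/L^2$ is at most
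$$L^2t^{-H}\,\mathbb ER_n\le t^{-\kappa-3\delta+\beta H+o(1)}\le t^{-\kappa-2\delta}.$$
Since $\beta\kappa<\delta$, Lemma 4 gives, for large enough $t_0$,
$$\mathbb P(\mathcal B_{i+1})\ge t^{-\kappa-\delta-\beta\kappa-o(1)}-t^{-\kappa-2\delta}\ge t^{-(1+\beta)(\kappa+\delta)}\ge n^{-\kappa-\delta}.$$

On $\mathcal B_i$, action 2 is not played in $(t_0,t_i]$. The likelihood ratio at time $t_i$ is therefore still $\Lambda_0$, and $\mathbb P'(\mathcal B_i)\ge\lambda_0t_i^{-\kappa-\delta}$. On the same event, each round $u\in(t_0,t_i]$ costs at least $u^H/\log^2t_i$ in the second system. Hence
$$\mathbb E'R_{t_i}\ge t_i^{H+1-\kappa-\delta-o(1)} .$$
Since $\delta$ can be arbitrarily small, the theorem follows. ∎
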